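# Stable Zero Flux: Sharp Total Variation Bounds for the Midpoint Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Zero Flux criterion states that two distributions on $\mathcal V^d$ coincide exactly when the local probability fluxes of their discrete bridge vanish at the midpoint. It does not say how close the distributions are when these fluxes are small. We prove a quantitative criterion and determine its optimal dependence on the dimension, up to subexponential factors. For an alphabet of size $q$, let $K_{d,q}$ be the best constant in $\mathrm{TV}(P_0,P_1)\le K_{d,q}\sqrt{D^\ast(P_0,P_1)}$, where $D^\ast$ is the Zero Flux discrepancy. We show that $K_{d,q}=\sqrt q\,d!\,(2/\pi+o(1))^d$ when $q/d\to0$, and that $K_{d,q}=\sqrt q\,d!\,(1/\ln2+o(1))^d$ when $q/d\to\infty$. The upper bounds need only the net flux at each state, and they control every marginal with a constant independent of $d$. The factorial loss persists for pairs whose total variation distance exceeds any fixed number below one.

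## 1 Introduction

A discrepancy between distributions is usually known only up to an estimation error. Its zero set therefore tells only part of what is needed in practice. To conclude that two distributions are close, one needs an inequality that converts a small discrepancy into a small statistical distance.

Flow-based discrepancies compare two distributions through a path joining them. In Euclidean space, under suitable regularity, the midpoint velocity of flow matching vanishes only for identical endpoints (Wang et al., 2026a; Shlenskii et al., 2026). Wang et al. (2026c) proved the discrete counterpart, the *Zero Flux criterion*, and built from it a discrepancy $D^\ast$ that can be learned from samples. Their theorem is qualitative. They also give a parity family on which $D^\ast$ is of order $d\,4^{-d}$ at a fixed total variation distance, so any stability constant must grow at least exponentially in $d$.

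We show that the true growth is factorial, and we identify the exponential factor that accompanies it. The argument encodes all marginals of a distribution in one element of a finite-dimensional algebra. In this algebra, the midpoint derivative of the bridge is a Wronskian of the two endpoints. Inverting the Wronskian gives the upper bounds. Perturbing an endpoint in a direction defined by a logarithm gives the lower bounds.

**Contributions.** We strengthen the Zero Flux criterion to an explicit total variation inequality for every marginal (Theorem 3.2). We determine the optimal constant up to a factor $e^{o(d)}$ and show that its exponential base changes from $2/\pi$ to $1/\ln2$ as the alphabet size passes the dimension (Theorem 4.1). We construct pairs that are far apart and have factorially small discrepancy (Theorem 4.2). For changes made of low-order interactions, we obtain a dimension-free bound on the KL divergence per coordinate (Corollary 3.3).

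## 2 Background

Let $\mathcal V$ be an alphabet of size $q\ge2$, and let $\mathbf X_0\sim P_0$ and $\mathbf X_1\sim P_1$ be independent vectors in $\mathcal V^d$. For a signed measure $\mu$ on $\mathcal V^d$, write $\mu_S$ for its marginal on $S\subseteq[d]$ and $\|\mu\|$ for its $\ell^1$ norm. Thus $\mathrm{TV}(P_0,P_1)=\frac12\|P_1-P_0\|$. The state $\mathbf z^{i\to v}$ is $\mathbf z$ with coordinate $i$ set to $v$.

### 2.1 The Discrete Bridge

Each coordinate of $\mathbf X_t$ is copied from $\mathbf X_1$ with probability $t$ and from $\mathbf X_0$ otherwise, with independent choices (Gat et al., 2024; Campbell et al., 2024). The law of $\mathbf X_t$ is

$$
p_t=\sum_{T\subseteq[d]}t^{|T|}(1-t)^{d-|T|}\,P_{1,T}\otimes P_{0,T^c}. \tag{1}
$$

We write $\mathbf Z=\mathbf X_{1/2}$ and $\dot p=\partial_tp_t|_{t=1/2}$.

### 2.2 Zero Flux Criterion

The midpoint flux is

$$
\mathcal F_i(\mathbf z,v)=2\,\mathbb P(X_1^i=v,\mathbf Z=\mathbf z)-2\,\mathbb P(X_0^i=v,\mathbf Z=\mathbf z),\qquad v\ne z_i,
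$$

and we set $\mathcal F_i(\mathbf z,z_i)=0$. The coordinate contributions and the discrepancy are

$$
D_i^\ast=\sum_{\mathbf z:\,p_{1/2}(\mathbf z)>0}\ \sum_{v}\frac{\mathcal F_i(\mathbf z,v)^2}{p_{1/2}(\mathbf z)},\qquad D^\ast=\sum_{i=1}^dD_i^\ast .
$$

Theorem 3.4 of Wang et al. (2026c) states that $P_0=P_1$ if and only if every $\mathcal F_i$ vanishes. We use three elementary facts from that paper. Its Propositions 3.2 and 3.3 give

$$
\mathcal F_i(\mathbf z,v)=-\mathcal F_i(\mathbf z^{i\to v},z_i),\qquad \dot p(\mathbf z)=-\sum_{i=1}^d\sum_v\mathcal F_i(\mathbf z,v). \tag{2}
$$

Its Proposition 4.2 shows that $D^\ast$ is unchanged when both endpoints are tensored with the same distribution on additional coordinates.

## 3 Stable Zero Flux Criterion

We first bound the net flux $\dot p$ by the discrepancy. We then recover the difference of the endpoints from $\dot p$ alone.

### 3.1 Net Flux and Total Variation

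**Proposition 3.1 (Net Flux Bound).** *For every $S\subseteq[d]$,*

$$
\|\dot p_S\|\le\sqrt{q-1}\,\sum_{i\in S}\sqrt{D_i^\ast}.
$$

**Theorem 3.2 (Stable Zero Flux Criterion).** *Let $S\subseteq[d]$ have size $k\ge1$.*

1. *For all $P_0,P_1$,*
$$
\mathrm{TV}(P_{0,S},P_{1,S})\le\frac{2\,k!}{(\ln2)^k}\,\|\dot p_S\|.
$$
2. *For every $\rho\in(0,\pi/2)$ there is a constant $C_\rho$, depending only on $\rho$, such that for all $P_0,P_1$,*
$$
\mathrm{TV}(P_{0,S},P_{1,S})\le C_\rho^{\,q}\,\frac{k!}{\rho^k}\,\|\dot p_S\|.
$$

Both results are proved in Appendix B. Taking $S=[d]$ in part 1 gives

$$
\mathrm{TV}(P_0,P_1)\le\frac{2\,d!}{(\ln2)^d}\sqrt{(q-1)\,d\,D^\ast(P_0,P_1)}. \tag{3}
$$

The theorem also strengthens the exact criterion. If $P_0=P_1$, then $p_t=p_{1-t}$ and so $\dot p=0$. Hence $P_0=P_1$ *if and only if* $\dot p=0$. One equation per state suffices in place of $d(q-1)$, and a nonzero midpoint flux can never be a pure circulation.

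### 3.2 Low-Order Changes

The constants in Theorem 3.2 depend on the size of the marginal and not on the ambient dimension. This gives a stronger guarantee when the endpoints differ through interactions of bounded order.

**Corollary 3.3 (Dimension-Free Stability).** *Suppose $P_0$ and $P_1$ have the same support, on which*

$$
\ln\frac{P_1(\mathbf x)}{P_0(\mathbf x)}=c+\sum_{1\le|S|\le k}\theta_S(\mathbf x_S).
$$

*Let $\Lambda=\max_i\sum_{S\ni i}\|\theta_S\|_\infty$. Then*

$$
\frac{\mathrm{KL}(P_0\|P_1)+\mathrm{KL}(P_1\|P_0)}{d}\le\frac{4\Lambda\,k!}{(\ln2)^k}\sqrt{(q-1)\,\frac{D^\ast}{d}}.
$$

The proof is in Appendix B.3. Only the ratio is restricted, so $P_0$ itself may have arbitrary dependence. Two Markov chains with positive initial and transition probabilities are covered with $k=2$.

## 4 The Optimal Stability Constant

We now show that neither the factorial nor the two exponential bases in Theorem 3.2 can be improved.

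### 4.1 Small and Large Alphabets

Define

$$
K_{d,q}=\sup_{P_0\ne P_1}\frac{\mathrm{TV}(P_0,P_1)}{\sqrt{D^\ast(P_0,P_1)}},
$$

where the supremum is over distributions on $\mathcal V^d$.

**Theorem 4.1 (Optimal Constant).** *Let $d\to\infty$ and $q=q(d)\ge2$. Then*

$$
\left(\frac{K_{d,q}}{\sqrt q\,d!}\right)^{1/d}\longrightarrow
\begin{cases}2/\pi,& q/d\to0,\\[2pt] 1/\ln2,& q/d\to\infty.\end{cases}
$$

*For an arbitrary sequence $q(d)$, all limit points lie in $[2/\pi,\,1/\ln2]$.*

Appendix D contains the proof. The two bases have different origins. Inverting the Wronskian produces an alternating sum over ordered partitions of the coordinates. On a large alphabet, this sum can have little cancellation, and there are about $d!/(\ln2)^d$ ordered partitions. On a small alphabet, cancellation is forced. The rate is then set by the fact that an average of exponentials $e^{\zeta_l}$ cannot vanish while every $|\zeta_l|<\pi/2$.

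### 4.2 Distant Pairs with Small Flux

The supremum defining $K_{d,q}$ includes pairs that are almost identical. The next theorem shows that the factorial loss also occurs for well-separated pairs.

**Theorem 4.2 (Distant Pairs).** *Consider the following property of $(\tau,\rho)$: for all sufficiently large $d$ and all $q\ge2$, there are distributions on $\mathcal V^d$ with*

$$
\mathrm{TV}(P_0,P_1)\ge\tau,\qquad D^\ast(P_0,P_1)\le\frac{\rho^{2d}}{q\,(d!)^2}.
$$

1. *For every $\tau\in(0,1)$, the property holds with some finite $\rho$.*
2. *For every $\rho>\pi/2$, the property holds with some $\tau>0$.*

The construction is given in Appendix C. Together with (3), it shows that for each fixed $\tau\in(0,1)$, uniformly in $q$,

$$
\inf\{D^\ast(P_0,P_1):\mathrm{TV}(P_0,P_1)\ge\tau\}=q^{-1}e^{-2d\ln d+O_\tau(d)}\qquad(d\to\infty).
$$

**Remark 4.3.** Any upper confidence bound on $D^\ast$ yields one on total variation through (3). Without structural assumptions, Theorem 4.2 shows that the bound on $D^\ast$ must be factorially small before it certifies closeness of the joint laws. For a marginal of fixed size, the required accuracy does not depend on $d$.

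## 5 Related Work

**Midpoint Criteria.** Wang et al. (2026a) prove the continuous criterion under nonvanishing characteristic functions. Our division by a generating element is the discrete analogue of that hypothesis, and here it is always possible. Shlenskii et al. (2026) treat sub-exponential endpoints and introduce a time-integrated divergence. Wang et al. (2026b) show that this integrated divergence controls the Wasserstein distance. Their argument integrates the continuity equation along the path, so it does not apply to a single time. The closest work is Wang et al. (2026c), whose parity family (their Appendix F.1) gives $K_{d,2}\gtrsim2^d/\sqrt d$. We know of no earlier upper bound on $K_{d,q}$.

**Cumulants and Generating Functions.** The algebra we use underlies the classical moment–cumulant formula (Leonov and Shiryaev, 1959), and its logarithm gives the interaction measures of Streitberg (1990). Counting ordered partitions gives the rate $1/\ln2$ in cumulant bounds as well; see Zhang (2025). The first part of Theorem 3.2 uses the same count. For the second part, we adapt Maurey's empirical method (Pisier, 1981), with weights chosen by a variant of the log-optimal portfolio conditions (Cover and Thomas, 2006). The coefficient asymptotics in Appendix C follow Darboux's method (Flajolet and Sedgewick, 2009).

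## 6 Conclusions

The midpoint fluxes control total variation, at a cost that is factorial in the number of coordinates being compared. We determined this cost up to subexponential factors for alphabets much smaller or much larger than the dimension. When $q/d$ tends to a positive constant, we have shown only that the exponential rate lies between $2/\pi$ and $1/\ln2$, and its value remains open.

## A The Algebra of Marginals

Let $\mathcal A$ be the commutative real algebra with generators $y_{j,a}$, for $j\in[d]$ and $a\in\mathcal V$, and relations $y_{j,a}y_{j,b}=0$ for all $j,a,b$. Each element has a unique expansion

$$
g=\sum_{S\subseteq[d]}\ \sum_{\mathbf x_S\in\mathcal V^S}g(\mathbf x_S)\prod_{j\in S}y_{j,x_j}.
$$

We regard the coefficients indexed by $S$ as a signed measure $g_S$ on $\mathcal V^S$. Multiplication then reads

$$
(gh)_S=\sum_{T\subseteq S}g_T\otimes h_{S\setminus T}. \tag{4}
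$$

If $g_\varnothing=0$, then $g^{d+1}=0$. Such elements may be substituted into any formal power series.

The *generating element* of a distribution $P$ is

$$
f_P=\mathbb E_P\prod_j(1+y_{j,X^j})=\mathbb E_P\,e^{L_{\mathbf X}},\qquad L_{\mathbf x}=\sum_jy_{j,x_j}.
$$

Its component on $S$ is $P_S$. Its constant term is $1$, so $f_P^{-1}$ and $\ln f_P$ are defined. We abbreviate $f_0=f_{P_0}$ and $f_1=f_{P_1}$.

By (4), the map $(Ng)_S=|S|\,g_S$ is a derivation. It is invertible on elements with zero constant term. When a coordinate $i$ has been fixed, we write

$$
g=g^\circ+\sum_ay_{i,a}\,\partial_ag,
$$

where $g^\circ$ and $\partial_ag$ do not involve coordinate $i$.

**Lemma A.1 (Wronskian identities).** *Let $W=f_0\,Nf_1-f_1\,Nf_0$. Then*

$$
W_S=2^{|S|-1}\dot p_S,\qquad f_1-f_0=f_0\,N^{-1}\big(Wf_0^{-2}\big). \tag{5}
$$

*For a fixed coordinate $i$, with $a=z_i$,*

$$
\mathcal F_i(\mathbf z,v)=2^{1-d}\big(\partial_af_0\,\partial_vf_1-\partial_vf_0\,\partial_af_1\big)(\mathbf z_{-i}). \tag{6}
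$$

*Proof.* By (4),

$$
W_S=\sum_{T\subseteq S}(2|T|-|S|)\,P_{1,T}\otimes P_{0,S\setminus T}.
$$

The marginal of $p_t$ on $S$ is the bridge between $P_{0,S}$ and $P_{1,S}$. Differentiating (1) for that bridge gives the first identity. The second follows from $N(f_1f_0^{-1}-1)=Wf_0^{-2}$.

Let $v\ne a$. The event $\{X_1^i=v,\mathbf Z=\mathbf z\}$ forces coordinate $i$ to be copied from $\mathbf X_0$, and this choice has probability $1/2$. The same holds with the endpoints exchanged. Hence

$$
\mathcal F_i(\mathbf z,v)=\mathbb P(X_0^i=a,X_1^i=v,\mathbf Z_{-i}=\mathbf z_{-i})-\mathbb P(X_0^i=v,X_1^i=a,\mathbf Z_{-i}=\mathbf z_{-i}). \tag{7}
$$

This also holds for $v=a$. Conditioning on the other $d-1$ choices and using (4) gives (6). ∎

**Majorants.** For a power series $G(s)$ with nonnegative coefficients, write $g\prec G$ if

$$
\|g_S\|\le|S|!\,[s^{|S|}]G\qquad\text{for all }S.
$$

By (4), this relation is preserved under sums and products. For example, $L_{\mathbf x}\prec s$, $f_P\prec e^s$ and $1-f_P\prec e^s-1$. If $g\prec G$ and $G(0)=0$, then $N^{-1}g\prec\int_0^sG(u)\,du/u$, and in particular $N^{-1}g\prec G$.

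## B Proofs for the Stable Zero Flux Criterion

By (5), the task is to bound $f_0^{-2}$. The bound that holds for every alphabet follows from a geometric series. The sharper bound for small alphabets requires the three lemmas below.

### B.1 Inverting the Generating Element on a Small Alphabet

We replace $P$ by the empirical law of $O(q)$ samples, whose generating element is a function of only $O(q)$ linear forms. The first lemma selects, for each state, the scale on which this replacement is accurate.

**Lemma B.1 (Adaptive weights).** *Let $P$ be a distribution on $\mathcal V^d$ and let $R>0$. There is a distribution $Q$ on $\mathcal V^d$ with the following property. For every $\mathbf x$ there are $u_1,\dots,u_d\in(0,Rq/d]$ such that $U=\sum_ju_j\mathbf 1\{X^j=x_j\}$ satisfies $\mathbb E_Pe^U\le e^R$, and*

$$
\prod_{j\in T}\frac1{u_j}\le e^{qR}\Big(\frac{2d}R\Big)^{|T|}Q_T(\mathbf x_T)\qquad\text{for all }T\subseteq[d]. \tag{8}
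$$

*Proof.* For states $\mathbf Y_1,\dots,\mathbf Y_{q-1}$, let $n_j(a)=1+\#\{l:Y_l^j=a\}$. Then $\sum_an_j(a)=2q-1$, so

$$
Q(\mathbf x)=\mathbb E_{P^{\otimes(q-1)}}\prod_{j=1}^d\frac{n_j(x_j)}{2q-1}
$$

is a distribution. Its marginal on $T$ is given by the same formula with the product restricted to $T$.

Fix $\mathbf x$ and minimize

$$
\Psi(u)=\ln\mathbb E_Pe^U-\frac Rd\sum_j\ln u_j
$$

over $(0,Rq/d]^d$. A minimizer exists because $\Psi\to\infty$ when any $u_j\to0$. At the minimizer, let $\nu$ be the distribution proportional to $e^UP$, and set $\nu_j=\nu(X^j=x_j)$. The partial derivative of $\Psi$ in $u_j$ is $\nu_j-R/(du_j)$. It is nonpositive, and it vanishes unless $u_j=Rq/d$. Therefore

$$
w_j:=\frac R{d\,u_j}=\max\{\nu_j,1/q\}.
$$

It follows that

$$
\mathrm{KL}(\nu\|P)+\ln\mathbb E_Pe^U=\mathbb E_\nu U=\sum_ju_j\nu_j\le R.
$$

Both terms on the left are nonnegative, so each is at most $R$.

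Under $\nu^{\otimes(q-1)}$, the count $n_j(x_j)-1$ is binomial with parameters $q-1$ and $\nu_j$. Hence

$$
\mathbb E\,\frac1{n_j(x_j)}\le\min\Big\{1,\frac1{q\nu_j}\Big\}=\frac1{qw_j},
$$

and Jensen's inequality gives $\mathbb E\ln n_j(x_j)\ge\ln(qw_j)$. The Gibbs variational inequality $\ln\mathbb E_\alpha e^\varphi\ge\mathbb E_\beta\varphi-\mathrm{KL}(\beta\|\alpha)$ now yields

$$
\ln\mathbb E_{P^{\otimes(q-1)}}\prod_{j\in T}n_j(x_j)\ge\sum_{j\in T}\ln(qw_j)-(q-1)R.
$$

Thus $\prod_{j\in T}w_j\le e^{qR}2^{|T|}Q_T(\mathbf x_T)$, which is (8). ∎

The next proof uses two standard facts about independent uniform signs $\sigma_l$ (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Symmetrization bounds the expected uniform deviation of empirical means by twice the corresponding Rademacher average. Contraction states that

$$
\mathbb E\sup_{t}\Big|\sum_l\sigma_l\varphi(t_l)\Big|\le2L\,\mathbb E\sup_t\Big|\sum_l\sigma_lt_l\Big|
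$$

when $\varphi$ is $L$-Lipschitz, $\varphi(0)=0$, and $t$ ranges over a bounded set.

**Lemma B.2 (Empirical approximation).** *Fix $\mathbf x$ and its weights from Lemma B.1. Let $\widehat P$ be the empirical law of $r$ independent samples $\mathbf Y_1,\dots,\mathbf Y_r$ from $P$, and let $g=f_{\widehat P}-f_P$. There is a random variable $\eta_{\mathbf x}\ge0$ such that*

$$
\mathbb E\,\eta_{\mathbf x}\le2e^{-R}+2Re^{2R}\sqrt{q/r}
$$

*and, for all $n\ge0$ and $T\subseteq[d]$,*

$$
|(g^n)(\mathbf x_T)|\le\eta_{\mathbf x}^n\prod_{j\in T}\frac2{u_j}.
$$

*Proof.* For $\zeta$ in the box $\mathcal B=\prod_j[-u_j/2,u_j/2]$, define

$$
\xi_\zeta=\sum_j\zeta_j\mathbf 1\{X^j=x_j\},\qquad
G_m(\zeta)=\frac{\mathbb E_{\widehat P}\,\xi_\zeta^m-\mathbb E_P\,\xi_\zeta^m}{m!},\qquad
\eta_{\mathbf x}=\sum_{m\ge1}\sup_{\mathcal B}|G_m|.
$$

The substitution $y_{j,a}\mapsto\mathbf 1\{a=x_j\}\zeta_j$ is a homomorphism from $\mathcal A$ to polynomials modulo $\zeta_1^2,\dots,\zeta_d^2$. It sends $g$ to $\sum_mG_m$. Hence $(g^n)(\mathbf x_T)$ is the coefficient of $\prod_{j\in T}\zeta_j$ in $(\sum_mG_m)^n$.

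The homogeneous part of degree $|T|$ of this series is bounded by $\eta_{\mathbf x}^n$ on $\mathcal B$. Evaluate it at $\zeta_j=\sigma_ju_j/2$ for $j\in T$ and $\zeta_j=0$ otherwise. Multiply by $\prod_{j\in T}\sigma_j$ and average over the signs. A surviving monomial has total degree $|T|$ and odd degree in every variable of $T$, so it is $\prod_{j\in T}\zeta_j$. This proves the coefficient bound.

To bound $\mathbb E\eta_{\mathbf x}$, split $\xi_\zeta^m$ according to whether $U\le4R$. Since $|\xi_\zeta|\le U/2$, the part on $\{U>4R\}$ contributes at most

$$
2\,\mathbb E_P\big[e^{U/2}\mathbf 1\{U>4R\}\big]\le2e^{-2R}\,\mathbb E_Pe^U\le2e^{-R}.
$$

The truncated variable $\tilde\xi_\zeta=\xi_\zeta\mathbf 1\{U\le4R\}$ lies in $[-2R,2R]$. We have $\sum_ju_j\le Rq$, and $\mathbb E_PU\le R$ by Jensen's inequality. Cauchy–Schwarz therefore gives

$$
\mathbb E\sup_{\mathcal B}\Big|\frac1r\sum_l\sigma_l\tilde\xi_\zeta(\mathbf Y_l)\Big|
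\le\sum_j\frac{u_j}2\sqrt{\frac{P(X^j=x_j)}r}\le\frac R2\sqrt{\frac qr}.
$$

The map $t\mapsto t^m$ is $m(2R)^{m-1}$-Lipschitz on $[-2R,2R]$. By symmetrization and contraction, the truncated part contributes at most

$$
\sum_{m\ge1}\frac{4m(2R)^{m-1}}{m!}\cdot\frac R2\sqrt{\frac qr}=2Re^{2R}\sqrt{\frac qr}.\qquad∎
$$

**Lemma B.3 (Inverse bound).** *For each $\rho\in(0,\pi/2)$ there is $C=C(\rho)\ge1$ such that $f_P^{-2}\prec C^q/(1-s/\rho)$ for all $d$, $q$ and $P$.*

*Proof.* The component $(f_P^{-2})_S$ is computed from $P_S$ alone. Since $d$ is arbitrary, it suffices to treat $S=[d]$.

**Step 1: the inverse for an empirical law.** Fix $\rho<\rho_1<\rho_2<\pi/2$, and set

$$
c=e^{-\rho_2}\cos\rho_2,\qquad A=(1-\rho_1/\rho_2)^{-1}.
$$

On the complex polydisc $\max_l|\zeta_l|\le\rho_2$, the function $\frac1r\sum_{l=1}^re^{\zeta_l}$ has real part at least $c$. By Cauchy's estimate, the Taylor coefficients $b_\alpha$ of its $(-n)$th power satisfy $|b_\alpha|\le c^{-n}\rho_2^{-|\alpha|}$. Thus

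$$
\sum_\alpha|b_\alpha|\rho_1^{|\alpha|}\le c^{-n}A^r.
$$

Substitute $\zeta_l=L_{\mathbf Y_l}$ and use $L_{\mathbf Y_l}\prec s$. For every sample and every $T$, this gives

$$
\big\|(f_{\widehat P}^{-n})_T\big\|\le c^{-n}A^r\,|T|!\,\rho_1^{-|T|}. \tag{9}
$$

**Step 2: the parameters.** Choose $R$ so large that $2e^{-R}\le c/8$ and $e^{4\rho_1/R}\le\rho_1/\rho$. Let $r$ be the least integer with $2Re^{2R}\sqrt{q/r}\le c/8$. Both $R$ and $r/q$ are bounded in terms of $\rho$. By Lemma B.2 and Markov's inequality, for each $\mathbf x$ the event $\{\eta_{\mathbf x}\le c/2\}$ has probability at least $1/2$.

**Step 3: return to $P$.** With $g=f_{\widehat P}-f_P$, we have the finite expansion

$$
f_P^{-2}=\sum_{n\ge0}(n+1)\,g^nf_{\widehat P}^{-n-2}.
$$

On the event $\{\eta_{\mathbf x}\le c/2\}$, equations (4) and (8) and Lemma B.2 give $|(f_P^{-2})(\mathbf x)|\le\Xi(\mathbf x)$, where

$$
\Xi(\mathbf x)=e^{qR}\sum_{n\ge0}(n+1)\Big(\frac c2\Big)^n\sum_{T\subseteq[d]}\Big(\frac{4d}R\Big)^{|T|}Q_T(\mathbf x_T)\,\big|(f_{\widehat P}^{-n-2})(\mathbf x_{T^c})\big|.
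$$

The number $|(f_P^{-2})(\mathbf x)|$ is deterministic and $\Xi\ge0$. Hence $|(f_P^{-2})(\mathbf x)|\le2\,\mathbb E\,\Xi(\mathbf x)$ for every $\mathbf x$.

We now sum over $\mathbf x$. The distribution $Q$ is the same for all states, so (9) and $\sum_n(n+1)2^{-n}=4$ give

$$
\begin{aligned}
\|(f_P^{-2})_{[d]}\|
&\le8c^{-2}e^{qR}A^r\sum_{k=0}^d\binom dk\Big(\frac{4d}R\Big)^k(d-k)!\,\rho_1^{k-d}\\
&\le8c^{-2}e^{qR}A^r\,d!\,\rho_1^{-d}e^{4\rho_1d/R}.
\end{aligned}
$$

By Step 2, this is at most $C^qd!\,\rho^{-d}$. ∎

### B.2 Proof of Theorem 3.2

The measure $\dot p_S$ is the midpoint derivative of the bridge between $P_{0,S}$ and $P_{1,S}$. We may therefore assume $S=[d]$. Let $\delta=\|\dot p\|$. Marginalization does not increase the norm, so (5) gives $W\prec\delta se^{2s}$.

**Part 1.** Let $B(s)=1/(2-e^s)$. Then

$$
f_0^{-1}=\sum_{n\ge0}(1-f_0)^n\prec\sum_{n\ge0}(e^s-1)^n=B.
$$

Using $B'=e^sB^2$ and $e^sB=2B-1$, we obtain

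$$
N^{-1}(Wf_0^{-2})\prec\delta\int_0^se^{2u}B(u)^2\,du=\delta\,(2B-2-\ln B).
$$

The series $\ln B$ has nonnegative coefficients, so $2\delta B$ is also a majorant. By (5),

$$
f_1-f_0\prec2\delta e^sB=2\delta(2B-1).
$$

The coefficients of $B$ satisfy $b_0=1$ and $b_n=\sum_{j=1}^nb_{n-j}/j!$. Since $\sum_{j\ge1}(\ln2)^j/j!=1$, induction gives $b_n\le(\ln2)^{-n}$. Hence $\|P_1-P_0\|\le4\delta\,d!\,(\ln2)^{-d}$.

**Part 2.** Lemma B.3 and (5) give

$$
f_1-f_0\prec\delta C^q\,\frac{se^{3s}}{1-s/\rho}.
$$

The coefficient of $s^d$ on the right is at most $\delta C^q\rho e^{3\rho}\rho^{-d}$. ∎

### B.3 Proofs of Proposition 3.1 and Corollary 3.3

For each $i$, antisymmetry in (2) gives $\sum_{z_i}\sum_v\mathcal F_i(\mathbf z,v)=0$. When the continuity equation in (2) is marginalized to $S$, the terms with $i\notin S$ therefore vanish. The fluxes out of $\mathbf z$ are zero when $p_{1/2}(\mathbf z)=0$, so Cauchy–Schwarz gives

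$$
\|\dot p_S\|\le\sum_{i\in S}\sum_{\mathbf z}\sum_{v\ne z_i}|\mathcal F_i(\mathbf z,v)|\le\sum_{i\in S}\sqrt{(q-1)D_i^\ast}.
$$

This proves the proposition. In the corollary, the sum of the two KL divergences equals $\sum_S\langle\theta_S,P_{1,S}-P_{0,S}\rangle$. By the proposition and part 1 of Theorem 3.2, this is at most

$$
\frac{4\,k!\sqrt{q-1}}{(\ln2)^k}\sum_S\|\theta_S\|_\infty\sum_{i\in S}\sqrt{D_i^\ast}\le\frac{4\Lambda\,k!}{(\ln2)^k}\sqrt{(q-1)\,d\,D^\ast}.\qquad∎
$$

## C Distant Pairs with Small Flux

### C.1 A Logarithmic Perturbation

Let $\ell=q^{-1}\sum_{j,a}y_{j,a}$. For a distribution $P$ with $f=f_P$, define

$$
h=f(\ln f-\ell),\qquad H(P)=h_{[d]}.
$$

Call $P$ *$\Gamma$-regular* if $P(\mathbf x^{i\to v})\le\Gamma P(\mathbf x)$ for all $\mathbf x,i,v$. The next lemma shows that the flux created by the perturbation $H(P)$ is bounded independently of the size of $H(P)$.

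**Lemma C.1 (Flux of the perturbation).** *Let $P$ be $\Gamma$-regular. Suppose $\varepsilon|H(P)|\le\beta P$ pointwise, where $\varepsilon>0$ and $0<\beta<1$. Then $P_0=P-\varepsilon H(P)$ and $P_1=P+\varepsilon H(P)$ are distributions, and*

$$
\mathrm{TV}(P_0,P_1)=\varepsilon\|H(P)\|,\qquad D^\ast(P_0,P_1)\le\frac{4d\,\Gamma^2\varepsilon^2}{q(1-\beta)^2}.
$$

*Proof.* Fix $i$. Products of two generators at coordinate $i$ vanish, so

$$
\ln f=\ln f^\circ+\sum_ay_{i,a}\,\partial_af/f^\circ.
$$

With $J=\ln f^\circ-\ell^\circ$, it follows that

$$
h^\circ=f^\circ J,\qquad\partial_ah=(J+1)\,\partial_af-f^\circ/q. \tag{10}
$$

Since $\sum_a\partial_af=f^\circ$, we get $\sum_a\partial_ah=h^\circ$. This holds for every $i$, so each $h_S$ is the marginal of $H(P)$ on $S$. In particular, $H(P)$ has total mass $h_\varnothing=0$. Thus $P_0$ and $P_1$ are distributions, with generating elements $f-\varepsilon h$ and $f+\varepsilon h$. The formula for $\mathrm{TV}$ is immediate.

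By (10),

$$
\partial_af_0\,\partial_vf_1-\partial_vf_0\,\partial_af_1
=2\varepsilon(\partial_af\,\partial_vh-\partial_vf\,\partial_ah)
=\frac{2\varepsilon}qf^\circ(\partial_vf-\partial_af).
$$

Let $\bar p=2^{-d}(f^2)_{[d]}$ be the midpoint law of the pair $(P,P)$. Since $\partial_a(f^2)=2f^\circ\partial_af$, equation (6) becomes

$$
\mathcal F_i(\mathbf z,v)=\frac{2\varepsilon}q\big[\bar p(\mathbf z^{i\to v})-\bar p(\mathbf z)\big].
$$

Marginals, tensor products and mixtures preserve $\Gamma$-regularity. So $\bar p$ is $\Gamma$-regular by (1), and $|\mathcal F_i(\mathbf z,v)|\le2\varepsilon\Gamma\bar p(\mathbf z)/q$. Also $P_0,P_1\ge(1-\beta)P$, which gives $p_{1/2}\ge(1-\beta)^2\bar p$. Substituting both bounds in the definition of $D^\ast$ proves the claim. ∎

**Lemma C.2 (Enlarging the alphabet).** *Let $q\ge q'$. Every pair on an alphabet of size $q'$ yields a pair on an alphabet of size $q$ with the same total variation distance and with $D^\ast$ divided by $\lfloor q/q'\rfloor$.*

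*Proof.* Let $m=\lfloor q/q'\rfloor$. Attach an independent uniform label from $[m]$ to every coordinate of each endpoint. Total variation is unchanged. Each midpoint probability is multiplied by $m^{-d}$, and by (7) each flux is multiplied by $m^{-d-1}$. Each pair $(\mathbf z,v)$ has $m^{d+1}$ labelled versions. Hence $D^\ast$ is multiplied by $m^{d+1}m^{-2d-2}m^d=1/m$. Adding $q-mq'$ unused letters changes neither quantity. ∎

### C.2 Mixtures of Biased Coins

**Lemma C.3 (Binary construction).** *Let $\Theta\in[-1,1]$ be a random variable whose law is at least $\lambda\delta_0+\gamma\,\mathrm{Unif}[-1,1]$, where $\lambda,\gamma>0$. Then $M(s)=\mathbb Ee^{s\Theta}$ has a complex zero. Let $\rho$ be the least modulus of a zero, and let $0<\tau<\lambda$. For all large $d$, there is a pair on $\{-1,1\}^d$ with*

$$
\mathrm{TV}(P_0,P_1)\ge\tau,\qquad D^\ast(P_0,P_1)\le d^{O(1)}\frac{\rho^{2d}}{(d!)^2}.
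$$

*Proof.* All constants may depend on the law of $\Theta$ and on $\lambda,\gamma,\tau$. The function $M$ is entire of exponential type, with $M(0)=1$. If it had no zeros, Hadamard's factorization theorem would give $M(s)=e^{bs}$. This is impossible because $\Theta$ has positive variance.

**Step 1: Taylor coefficients.** Write $M\ln M=\sum_ka_ks^k$ near zero. Let $\zeta_l$ be the zeros of $M$ of modulus $\rho$, with multiplicities $\mu_l$. Let $\mu=\min_l\mu_l$, and let $\zeta_1,\dots,\zeta_m$ be those of multiplicity $\mu$. The difference

$$
M\ln M-\sum_l\mu_lM(s)\ln(1-s/\zeta_l)
$$

extends analytically to a disc of radius greater than $\rho$.

In the $l$th summand, expand $M$ in powers of $1-s/\zeta_l$ through order $\mu+2$. The remainder, multiplied by the logarithm, has $\mu+2$ bounded derivatives on $|s|<\rho$. Its coefficients are therefore $O(\rho^{-k}k^{-\mu-2})$. For the other terms, use

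$$
[s^k]\,(1-s)^j\ln(1-s)=\frac{(-1)^{j+1}j!}{k(k-1)\cdots(k-j)},\qquad k>j.
$$

We obtain nonzero constants $A_l$ with

$$
a_k=\rho^{-k}k^{-\mu-1}\Big(\sum_{l=1}^mA_l(\rho/\zeta_l)^k+O(1/k)\Big).
$$

Any $m$ consecutive values of the sum are obtained by applying a fixed invertible Vandermonde matrix to a vector of fixed nonzero length. One of them is thus bounded away from zero. For all large $d$, we can therefore choose $n\in(d-m,d]$ with

$$
|a_n|\ge c\,\rho^{-n}n^{-\mu-1},\qquad\Big|\frac{a_{n-j}}{a_n}\Big|\le C\rho^j(j+1)^{\mu+1}\quad(0\le j\le n). \tag{11}
$$

The second bound uses $|a_k|=O(\rho^{-k}(k+1)^{-\mu-1})$ and $n+1\le(j+1)(n-j+1)$.

**Step 2: the perturbation is close to a parity.** Work in dimension $n$, with

$$
P(\mathbf x)=\mathbb E\prod_{j=1}^n\frac{1+\Theta x_j}2.
$$

Apply the homomorphism $y_{j,a}\mapsto at_j$, where $t_j^2=0$. It sends $f_P$ to $M(\sum_jt_j)$ and $\ell$ to $0$. The proof of Lemma C.1 shows that $h_S$ is a marginal of $H=H(P)$, so

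$$
\sum_{\mathbf x}H(\mathbf x)\prod_{j\in S}x_j=|S|!\,a_{|S|}.
$$

Let $e_j(\mathbf x)$ be the average of $\prod_{i\in T}x_i$ over all sets $T$ of size $j$. Fourier inversion, indexed by the complement of $S$, gives

$$
H(\mathbf x)=2^{-n}n!\,a_n\,\psi(\mathbf x)\prod_{i=1}^nx_i,\qquad\psi=\sum_{j=0}^n\frac{a_{n-j}}{a_n}\frac{e_j}{j!}.
$$

Let $\bar x=n^{-1}\sum_ix_i$. Comparing sampling with and without replacement gives $|e_j(\mathbf x)-\bar x^j|\le j^2/n$. By (11),

$$
|\psi(\mathbf x)-1|\le C'\big(|\bar x|+1/n\big). \tag{12}
$$

Set $\varepsilon=\tau/(n!\,|a_n|)$. The uniform average of $\psi$ is $1$, so $\varepsilon\|H\|\ge\tau$.

**Step 3: positivity and regularity.** Suppose $\mathbf x$ has $w$ coordinates equal to $1$. The assumption on $\Theta$ and the exchangeability of $P$ give

$$
P(\mathbf x)\ge\lambda2^{-n},\qquad\frac\gamma{n+1}\le\binom nwP(\mathbf x)\le1. \tag{13}
$$

Adjacent binomial coefficients differ by a factor of at most $n$. Hence $P$ is $\Gamma$-regular with $\Gamma=n(n+1)/\gamma$.

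Choose $\beta\in(\tau/\lambda,1)$ and $\delta>0$ with $\tau(1+2C'\delta)\le\beta\lambda$. If $|\bar x|\le\delta$ and $n\ge1/\delta$, then (12) and (13) give $\varepsilon|H(\mathbf x)|\le\beta P(\mathbf x)$. If $|\bar x|>\delta$, Hoeffding's inequality gives $2^{-n}\binom nw\le e^{-n\delta^2/2}$. In that case,

$$
2^nP(\mathbf x)\ge\frac{\gamma e^{n\delta^2/2}}{n+1},\qquad2^n\varepsilon|H(\mathbf x)|\le1+2C'.
$$

So $\varepsilon|H|\le\beta P$ everywhere once $n$ is large.

Lemma C.1 now gives a pair with $\mathrm{TV}\ge\tau$ and $D^\ast\le n^{O(1)}\varepsilon^2$. Since $d-n<m$, equation (11) gives $\varepsilon\le d^{O(1)}\rho^d/d!$. Finally, append $d-n$ independent uniform coordinates to both endpoints. This changes neither $\mathrm{TV}$ nor $D^\ast$. ∎

### C.3 Proof of Theorem 4.2

For part 1, choose $\lambda\in(\tau,1)$ and apply Lemma C.3 to the law $\lambda\delta_0+(1-\lambda)\mathrm{Unif}[-1,1]$. Take any $\rho$ larger than the least modulus of a zero of $M$.

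For part 2, use the law

$$
\lambda\delta_0+\lambda\,\mathrm{Unif}[-1,1]+(1-2\lambda)\,\mathrm{Unif}\{-1,1\}.
$$

As $\lambda\to0$, the function $M$ converges locally uniformly to $\cosh s$, which vanishes at $\mathrm i\pi/2$. By Hurwitz's theorem, for a sufficiently small $\lambda$ it has a zero of modulus less than the given $\rho>\pi/2$. Take $\tau=\lambda/2$.

In both cases, Lemma C.2 transfers the pair to an alphabet of size $q$ and divides $D^\ast$ by $\lfloor q/2\rfloor\ge q/3$. The strict inequality in the choice of $\rho$ absorbs the polynomial factors. ∎

## D Proofs for the Optimal Stability Constant

It remains to prove the lower bound for large alphabets. Let $H_{d,q}=\max_P\|H(P)\|$, with the maximum over distributions on $\mathcal V^d$. A maximizer need not satisfy the positivity condition of Lemma C.1. We first repair this by a fixed-point argument.

**Lemma D.1 (Enforcing positivity).** *For all $d\ge1$ and $q\ge2$,*

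$$
K_{d,q}\ge\frac{H_{d,q}}{64\,d^{7/2}\sqrt q}.
$$

*Proof.* Assume $H_{d,q}>0$, and let $P^\star$ attain the maximum. Set $\lambda=1/(8d^2)$. Let $\mathsf T$ be the Markov kernel that resamples each coordinate uniformly with probability $\lambda/d$, independently. For any distribution $\mu$, we have $\mathsf T\mu\ge(1-\lambda)\mu$. Moreover, $\mathsf T\mu$ is $\Gamma$-regular with $\Gamma=qd/\lambda=8d^3q$.

The map

$$
P\longmapsto\mathsf T\left[\Big(1-\frac{\lambda\|H(P)\|}{H_{d,q}}\Big)P^\star+\frac{\lambda\,|H(P)|}{H_{d,q}}\right]
$$

is a continuous self-map of the probability simplex. By Brouwer's theorem, it has a fixed point $P$. This distribution is $\Gamma$-regular and satisfies

$$
P\ge(1-2\lambda)P^\star,\qquad P\ge\frac{\lambda\,|H(P)|}{2H_{d,q}}.
$$

Write $P=(1-2\lambda)P^\star+2\lambda P'$ for a distribution $P'$, and define

$$
\varphi(t)=\big\langle\operatorname{sign}H(P^\star),\,H((1-t)P^\star+tP')\big\rangle.
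$$

For a generating element $f=1+g$,

$$
f\ln f=g+\sum_{m=2}^d\frac{(-1)^m}{m(m-1)}\,g^m. \tag{14}
$$

Since $g$ is linear in the distribution, $\varphi$ is a polynomial of degree at most $d$. It satisfies $\varphi(0)=H_{d,q}$ and $|\varphi|\le H_{d,q}$ on $[0,1]$. Markov's polynomial inequality (Borwein and Erdélyi, 1995, Chapter 5) states that $\sup_{[0,1]}|\varphi'|\le2d^2\sup_{[0,1]}|\varphi|$. Therefore

$$
\|H(P)\|\ge\varphi(2\lambda)\ge H_{d,q}/2.
$$

Apply Lemma C.1 with $\varepsilon=\lambda/(4H_{d,q})$ and $\beta=1/2$. The resulting pair has $\mathrm{TV}\ge\varepsilon H_{d,q}/2$ and $\sqrt{D^\ast}\le32\,\varepsilon\,d^{7/2}\sqrt q$. ∎

**Lemma D.2 (Large alphabets).** *If $d\to\infty$ and $q/d\to\infty$, then $\liminf\,(H_{d,q}/d!)^{1/d}\ge1/\ln2$.*

*Proof.* Let $P$ be uniform on the $q$ constant words, and let $f=f_P$. Since $\|(f\ell)_{[d]}\|\le d$, it suffices to bound $\|(f\ln f)_{[d]}\|$ from below.

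**Step 1: an integral formula.** Fix an integer $b\ge1$ and let $d>b$. Consider a word $\mathbf x$ with $m$ distinct letters, occurring $n_1,\dots,n_m\le b$ times. Then $m\ge2$. For nonempty $T$, the probability $P_T(\mathbf x_T)$ is $1/q$ if $\mathbf x$ is constant on $T$, and zero otherwise. By (14),

$$
(f\ln f)(\mathbf x)=\sum_\Pi(-1/q)^{|\Pi|}(|\Pi|-2)!,
$$

where $\Pi$ ranges over partitions of $[d]$ into blocks on which $\mathbf x$ is constant.

Let $R_n(u)=\sum_\Pi(-u)^{|\Pi|-1}$, with the sum over all partitions of $[n]$. Using $(k-2)!=\int_0^\infty t^{k-2}e^{-t}dt$ and factoring over the letters, we obtain

$$
(f\ln f)(\mathbf x)=(-1/q)^m\int_0^\infty t^{m-2}e^{-t}\prod_{l=1}^mR_{n_l}(t/q)\,dt. \tag{15}
$$

**Step 2: cancellation is subexponential.** Each $R_n$ is a polynomial with $R_n(0)=1$. Hence there are $c_b,C_b>0$ such that, for all $n\le b$,

$$
|R_n(u)|\le e^{C_bu}\quad(u\ge0),\qquad R_n(u)\ge e^{-C_bu}\quad(0\le u\le c_b).
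$$

Put $\xi=C_bd/q$, which tends to zero. Once $\xi\le1/2$, the integrand in (15) is at least

$$
t^{m-2}\Big(e^{-(1+\xi)t}-2e^{-t/2}\,\mathbf 1\{t>c_bq\}\Big).
$$

For $t>c_bq$, we have $e^{-t/2}\le e^{-c_bq/4}e^{-t/4}$. The integral is therefore at least

$$
(m-2)!\,\Big[(1+\xi)^{-d}-2\cdot4^de^{-c_bq/4}\Big]=(m-2)!\,e^{-o(d)},
$$

uniformly over the words under consideration.

**Step 3: counting words.** A partition of $[d]$ into $m$ blocks is the partition into level sets of exactly $q(q-1)\cdots(q-m+1)$ words. This number is at least $q^m(1-d/q)^d$. Also $(m-2)!\ge m!/d^2$. Summing the absolute values of (15) gives

$$
\|(f\ln f)_{[d]}\|\ge e^{-o(d)}\,d!\,\omega_d,
$$

where $n!\,\omega_n$ counts the ordered partitions of $[n]$ into blocks of size at most $b$.

For $n\ge b$, we have $\omega_n=\sum_{j=1}^b\omega_{n-j}/j!$. Let $\rho_b>0$ solve $\sum_{j=1}^b\rho_b^j/j!=1$. Then $\rho_b^n\omega_n$ is a convex combination of the preceding $b$ terms of the same sequence, so it stays bounded away from zero. Thus $\liminf(H_{d,q}/d!)^{1/d}\ge1/\rho_b$. Finally, $\rho_b\to\ln2$ as $b\to\infty$. ∎

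### D.1 Proof of Theorem 4.1

**Upper bounds.** For every sequence $q(d)$, inequality (3) shows that the limit superior is at most $1/\ln2$. Proposition 3.1 and part 2 of Theorem 3.2 give

$$
K_{d,q}\le C_\rho^{\,q}\sqrt{qd}\;d!\,\rho^{-d}\qquad\text{for every }\rho<\pi/2.
$$

If $q/d\to0$, then $C_\rho^{\,q}=e^{o(d)}$. Letting $\rho\uparrow\pi/2$ shows that the limit superior is at most $2/\pi$.

**Lower bounds.** For every $\rho>\pi/2$, part 2 of Theorem 4.2 gives $K_{d,q}\ge\tau\sqrt q\,d!\,\rho^{-d}$ for all large $d$ and all $q$. The limit inferior is therefore always at least $2/\pi$.

If $q/d\to\infty$, set $q'=\min\{q,d^2\}$, so that $q'/d\to\infty$ as well. Lemmas C.2 and D.1 give

$$
K_{d,q}\ge\sqrt{\lfloor q/q'\rfloor}\;K_{d,q'}\ge\frac{\sqrt q\;H_{d,q'}}{64\sqrt2\,d^{11/2}}.
$$

By Lemma D.2, the limit inferior is at least $1/\ln2$. ∎
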